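# Differential Privacy with Metric Embeddings: Dithered Sign Projections Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Private random projections and private sign random projections replace each data vector by a point of a metric space: Euclidean space in the first case, the Hamming cube in the second. We ask which metric space is the best choice, when the distance between released points must approximate the Euclidean distance between the data.

For distances up to $D$ and privacy parameter $\epsilon$, the optimal sub-Gaussian additive error over **all metric spaces** is $\Theta(D^{1/3}\epsilon^{-2/3})$. It is attained in the Hamming cube, under pure differential privacy, by an algorithm we call **DP-DitherSign**. In Euclidean space, and in $L_q$ for $2\le q<\infty$, the optimum is the larger quantity $\Theta(D^{1/2}\epsilon^{-1/2})$, attained by a version of **DP-OPORP**. Under privacy, therefore, Euclidean space embeds polynomially better into the Hamming cube than into itself.

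The lower bounds hold in every output dimension and for approximate privacy. In that setting, estimators that need not obey the triangle inequality have error $1/\epsilon$ up to logarithms. The main tool is a stationary Hamiltonian process attached to an arbitrary private mechanism. It links weakly dependent outputs by a short chain, in which every consecutive pair is distributed as two runs on a single input.

## 1 Introduction

A data holder often wants to sanitize each vector once and pass the results to software for search or clustering. Such software typically treats its inputs as points of a metric space. Differential privacy (DP) (Dwork et al., 2006) forces the points to be random, so two users with identical data are released at a positive distance from each other.

Li and Li (2023) developed two families of such releases with public projection matrices. The full-precision family includes DP-RP and DP-OPORP, and the binary family includes DP-SignRP and DP-SignOPORP. They found experimentally that signs can outperform full precision. This suggests a question that does not mention any particular algorithm:

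> *Is the Hamming cube a better space than Euclidean space in which to publish private vectors? Is some third metric space better than both?*

For the task of preserving Euclidean distances, we show that the answers are yes and no, respectively.

### 1.1 Random Projections and OPORP

Kenthapadi et al. (2013) added Gaussian noise to a random projection, and Stausholm (2021) used sparse projections with Laplace noise. DP-OPORP, like count-sketch (Charikar et al., 2004), divides the coordinates into bins and releases one noisy signed sum per bin.

With $b$ bins, a distance of order $D$ has sampling error about $D/\sqrt b$, and the noise moves each point by about $\sqrt b/\epsilon$. Balancing these gives error $\sqrt{D/\epsilon}$. This is the best embedding guarantee we can extract from the earlier literature.

Kenthapadi et al. and Stausholm improve their estimates by subtracting the expected squared noise, but the result is no longer a metric. Lower bounds that apply to arbitrary estimators, such as that of McGregor et al. (2010), cannot detect this distinction.

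### 1.2 Sign Random Projections and Dithering

The Hamming distance between signs of random projections estimates an angle (Charikar, 2002). Fernandes et al. (2020) privatized such signs by randomized response. Li and Li (2023) introduced a "smooth flipping probability", which decreases as a projection moves away from zero.

To estimate Euclidean distance instead of angle, one compares each projection with a randomly shifted, or *dithered*, grid of thresholds (Jacques, 2015). We use this variant so that the binary and full-precision releases approximate the same quantity.

### 1.3 Private Embeddings: Algorithms and Results

The table gives our results for $0<\epsilon\le1$ and $C/\epsilon\le D\le\sqrt p$, where $p$ is the data dimension. Error is defined in Section 2, and constants for $L_q$ may depend on $q$.

| Output space | Error |
|---|---|
| Best metric space | $\Theta(D^{1/3}\epsilon^{-2/3})$ |
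| Hamming cube (scaled) | $\Theta(D^{1/3}\epsilon^{-2/3})$ |
| $L_q$, $1<q<2$ | $\Omega(D(\epsilon D)^{-2/(2+q)})$ |
| Euclidean space, or $L_q$ with $2\le q<\infty$ | $\Theta(D^{1/2}\epsilon^{-1/2})$ |

The upper bounds use $\epsilon$-DP. The lower bounds allow $(\epsilon,\delta)$-DP with $\delta\le\epsilon^2/4$. The paper is organized as follows.

- In Section 3, we record the Euclidean upper bound. The algorithm is known and serves as the baseline.
- In Section 4, we present DP-DitherSign. It takes many projections in each bin and perturbs them jointly.
- In Section 5, we prove the main result, the lower bound for every metric space. We then strengthen it for uniformly smooth normed spaces.
- In Section 6, we show that the separation between Hamming and Euclidean outputs also holds for mean squared error. We also show that the polynomial loss disappears without the triangle inequality.

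## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants that may change from line to line. Throughout, $0<\epsilon\le1$, and output spaces are complete and separable.

### 2.1 Differential Privacy

We use the $\beta$-adjacency of Li and Li (2023) with $\beta=1$. Two vectors in $[-1,1]^p$ are *adjacent* if they differ in one coordinate, by at most $1$. A mechanism $\mathcal M$ has a public random seed and private random coins.

**Definition 2.1 (Differential privacy).** The mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for every value of the seed, all adjacent $u,u'$, and every measurable set $O$,
$$\Pr[\mathcal M(u)\in O]\le e^\epsilon\Pr[\mathcal M(u')\in O]+\delta .$$
It is $\epsilon$-DP if this holds with $\delta=0$.

### 2.2 Private Embeddings

**Definition 2.2 (Error at range $D$).** A mechanism with values in a metric space $(X,d)$ has *error $\Delta$ at range $D$* if, whenever $\|u-v\|\le D$,
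$$\Pr\Big[\,\big|d(\mathcal M(u),\mathcal M(v))-\|u-v\|\big|>s\Big]\le2e^{-s^2/\Delta^2},\qquad 0<s\le D. \tag{1}$$
The two runs share the seed and use independent private coins, also when $u=v$. The probability is over both sources of randomness.

This is the usual Johnson–Lindenstrauss form of tail bound, which permits a union bound over a database.

Call a random variable $Z$ *$\Delta$-small* if $\Pr[|Z|>s]\le2e^{-s^2/\Delta^2}$ for $0<s\le D$. A sum of a bounded number of $\Delta$-small variables is $C\Delta$-small. Changing the prefactor $2$ to another constant also affects $\Delta$ only by a constant factor. Since $s\ge s^2/D$ for $s\le D$, a nonnegative $Z$ satisfies
$$\Pr[Z>a+s]\le3e^{-s/\lambda}\ \text{ for all } s>0\quad\Longrightarrow\quad Z\text{ is }C(a+\sqrt{\lambda D})\text{-small}. \tag{2}$$

We also use the norm $\|Z\|_{\psi_2}=\inf\{K>0:\mathbb Ee^{Z^2/K^2}\le2\}$. Every $Z$ is $\|Z\|_{\psi_2}$-small. Independent centered variables satisfy $\|\sum Z_j\|_{\psi_2}^2\le C\sum\|Z_j\|_{\psi_2}^2$ (Vershynin, 2018, Chapter 2).

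Both algorithms assign each coordinate independently to one of $b$ uniformly random bins. We write $z_B$ for the restriction of $z$ to bin $B$. The next lemma is proved in the Appendix.

**Lemma 2.1 (Bin norms).** For $z\in[-2,2]^p$, every bin $B$, and every $s>0$,
$$\Pr\Big[\big|\|z_B\|-\|z\|/\sqrt b\big|\ge s\Big]\le2e^{-s^2/11}.$$

## 3 DP-OPORP: Private Embedding into Euclidean Space

Algorithm 1 is DP-OPORP with independent binning and Laplace noise. It is an instance of the construction of Stausholm (2021).

> **Algorithm 1: DP-OPORP-L**
>
> **Input:** $u\in[-1,1]^p$, privacy parameter $\epsilon$, number of bins $b$.
>
> 1. From the seed, draw the bins and a Rademacher vector $w\in\{-1,1\}^p$.
> 2. Compute $(Su)_B=\langle w_B,u_B\rangle$ for each bin $B$.
> 3. Return $Su+\eta\in\mathbb R^b$, where $\eta$ has independent Laplace entries of scale $1/\epsilon$.

**Theorem 3.1.** Let $\epsilon D\ge1$ and $b=\lceil\epsilon D\rceil$. Algorithm 1 is $\epsilon$-DP and has error $C\sqrt{D/\epsilon}$ at range $D$ in the Euclidean metric.

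*Proof.* The $\ell_1$-sensitivity of $S$ is $1$, which gives privacy. Let $z=u-v$. The error is at most $\big|\|Sz\|-\|z\|\big|+\|\eta\|+\|\eta'\|$.

By Lemma 2.1 and $b\le2D$, with probability at least $1-e^{-b}$,
$$\max_B\|z_B\|\le D/\sqrt b+6\sqrt b\le13D/\sqrt b.$$
For any fixed matrix $A$, the variable $\|Aw\|-\|A\|_{\rm HS}$ has $\psi_2$-norm at most $C\|A\|_{\rm op}$ (Rudelson and Vershynin, 2013, Theorem 2.1). Given the bins, $Sz=Aw$ with $\|A\|_{\rm HS}=\|z\|$ and $\|A\|_{\rm op}=\max_B\|z_B\|$. Since $e^{-b}\le e^{-s^2b/D^2}$ for $s\le D$, the first term is $CD/\sqrt b$-small.

Next, $\mathbb E\|\eta\|\le\sqrt{2b}/\epsilon$. The Poincaré inequality for the product Laplace measure gives $\Pr[\|\eta\|>\mathbb E\|\eta\|+s]\le3e^{-c\epsilon s}$ (Ledoux, 2001). Apply (2) to the two noise terms. ∎

## 4 DP-DitherSign: Private Embedding into the Hamming Cube

### 4.1 Joint Perturbation Within a Bin

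Fix a step $h>0$, and let $Q(x)=\lfloor x/h\rfloor$, applied coordinatewise. For $x\in\mathbb R^t$ and $y\in\mathbb Z^t$, define
$$L(x,y)=\min\big\{\ell\in\{0,1,2,\dots\}:\ y=Q(x')\text{ for some }x'\text{ with }\|x'-x\|_\infty\le\ell\big\}.$$
This is a joint version of the level used in smooth flipping. We sample with weights $e^{-\epsilon L/2}$. This is the exponential mechanism (McSherry and Talwar, 2007) with an inverse-sensitivity score (Asi and Duchi, 2020).

> **Algorithm 2: DP-DitherSign**
>
> **Input:** $u\in[-1,1]^p$, privacy parameter $\epsilon$, range $D$, number of bins $b$, projections per bin $t$. Set $k=bt$ and $h=D/\sqrt b$.
>
> 1. From the seed, draw the bins. For each bin $B$ and $j\le t$, independently draw a Rademacher vector $w_{Bj}$ and a dither $a_{Bj}$ uniform on $[0,h)$.
> 2. Compute $x_{Bj}=\langle w_{Bj},u_B\rangle+a_{Bj}$.
> 3. Independently for each bin, sample $y_B\in\mathbb Z^t$ with probability proportional to $e^{-\epsilon L(x_B,y_B)/2}$.
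> 4. Clip each $y_{Bj}$ to $I=\big[\lfloor-p/h\rfloor,\lfloor p/h\rfloor+1\big]$.
> 5. Return the bits $\operatorname{sign}(y_{Bj}-r+\tfrac12)$ for all $B$, $j$, and integers $r\in I$.

Without perturbation, these bits are almost surely $\operatorname{sign}(\langle w_{Bj},u_B\rangle+a_{Bj}-rh)$. They can be stored as the $k$ integers $y_{Bj}$, and their Hamming distance is $\|y-y'\|_1$. We use the scaled Hamming metric
$$d(y,y')=\sqrt{\pi/2}\,\frac Dk\,\|y-y'\|_1 .$$

The set $S_\ell=\{y:L(x_B,y)\le\ell\}$ is a box. Step 3 is equivalent to drawing $\ell$ with probability proportional to $e^{-\epsilon\ell/2}|S_\ell|$ and then drawing a uniform point of $S_\ell$.

**Theorem 4.1.** Algorithm 2 is $\epsilon$-DP.

*Proof.* The normalizing sum is finite because $|S_\ell|$ grows polynomially in $\ell$. Passing to an adjacent input changes only one $x_B$, by at most $1$ in $\ell_\infty$. Each $L(x_B,y)$ then changes by at most $1$. Each weight and the normalizing sum therefore change by a factor of at most $e^{\epsilon/2}$. Steps 4 and 5 are post-processing. ∎

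### 4.2 Utility in Distance Estimation

The next lemma shows that a bin can hold about $\epsilon h$ projections while only $O(1)$ of its bits are changed.

**Lemma 4.2.** Suppose $t\le\epsilon h/56$. Given the bins and the projection vectors,
$$\mathbb E\exp\|y_B-Q(x_B)\|_1\le2.$$

*Proof.* Since $Q(x_{Bj})\in I$, clipping can only decrease the left side, and we ignore it. The normalizing sum is at least $1$, the weight of $Q(x_B)$. The expectation given $x_B$ is thus at most
$$(1-e^{-\epsilon/2})\sum_{\ell\ge0}e^{-\epsilon\ell/2}\sum_{y\in S_\ell}e^{\|y-Q(x_B)\|_1}.$$
Let $N_j=Q(x_{Bj}+\ell)-Q(x_{Bj}-\ell)$. The $j$-th side of $S_\ell$ consists of $N_j+1$ consecutive integers, including $Q(x_{Bj})$. The inner sum is therefore at most $\prod_j(1+N_j)e^{N_j}\le\prod_je^{2N_j}$.

The dithers make the $N_j$ independent, with mean $\alpha=2\ell/h$ and values in $\{\lfloor\alpha\rfloor,\lfloor\alpha\rfloor+1\}$. Hence
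$$\mathbb Ee^{2N_j}=e^{2\lfloor\alpha\rfloor}\big(1+(e^2-1)(\alpha-\lfloor\alpha\rfloor)\big)\le e^{7\alpha}.$$
The inner sum has mean at most $e^{14t\ell/h}\le e^{\epsilon\ell/4}$. Summing over $\ell$ gives $(1-e^{-\epsilon/2})/(1-e^{-\epsilon/4})\le2$. ∎

**Theorem 4.3.** Let $\epsilon D\ge1000$, $b=\lfloor(\epsilon D)^{2/3}\rfloor$, and $t=\lfloor(\epsilon D)^{2/3}/56\rfloor$. Algorithm 2 has error $CD^{1/3}\epsilon^{-2/3}$ at range $D$.

*Proof.* We have $t\ge1$ and $\epsilon h\ge(\epsilon D)^{2/3}$, so Lemma 4.2 applies. Let $x,y$ belong to $u$ and $x',y'$ to $v$. Put $z=u-v$ and $d_0=d(Q(x),Q(x'))$. We bound three sources of error.

*Privacy noise.* We have $|d(y,y')-d_0|\le d(y,Q(x))+d(y',Q(x'))$. Given the bins and projections, different bins use independent dithers and coins. Hence $\mathbb E\exp\|y-Q(x)\|_1\le2^b$, and
$$\Pr[\|y-Q(x)\|_1>b+s]\le e^{-s}.$$
By (2), $d(y,y')-d_0$ is $C(D/t+D/\sqrt k)$-small.

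*Projections and dithers.* Fix the bins and put $Z_{Bj}=h|Q(x_{Bj})-Q(x'_{Bj})|$, so that $d_0=\sqrt{\pi/2}\,(\sqrt b/k)\sum Z_{Bj}$. These variables are independent, and $0\le Z_{Bj}\le|\langle w_{Bj},z_B\rangle|+h$. Thus
$$\big\|d_0-\mathbb E[d_0\mid\text{bins}]\big\|_{\psi_2}^2\le C\frac b{k^2}\,t\sum_B(\|z_B\|^2+h^2)\le\frac{CD^2}k .$$

*Binning.* The mean of $Z_{Bj}$ over its dither is $|\langle w_{Bj},z_B\rangle|$. A sum of independent centered variables $\zeta_i$ with total variance $V$ is within Wasserstein-1 distance $\sum\mathbb E|\zeta_i|^3/V$ of $N(0,V)$ (Goldstein, 2010). Since $\|z\|_\infty\le2$, this gives
$$\Big|\mathbb E_w|\langle w_{Bj},z_B\rangle|-\sqrt{2/\pi}\,\|z_B\|\Big|\le2.$$
So $\mathbb E[d_0\mid\text{bins}]$ is within $C\sqrt b$ of $b^{-1/2}\sum_B\|z_B\|$. By Lemma 2.1 and the triangle inequality for $\psi_2$, this last quantity is within $C\sqrt b$ of $\|z\|$ in $\psi_2$-norm.

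The total error is $C(D/t+D/\sqrt k+\sqrt b)$-small. Each of the three terms is at most $CD^{1/3}\epsilon^{-2/3}$. ∎

## 5 Lower Bounds for All Output Spaces

Throughout this section, $\mathcal M$ is $(\epsilon,\delta)$-DP with $\delta\le\epsilon^2/4$, and $1/\epsilon\le D\le\sqrt p$. Put
$$m=\lfloor D^2\rfloor,\qquad n=2\epsilon^2m,$$
so that $(\epsilon D)^2\le n\le2(\epsilon D)^2$.

Identify $\sigma\in\{-1,1\}^m$ with the data vector $(\sigma/2,0,\dots,0)$. Flipping one sign gives an adjacent vector. Two sign vectors that differ in $H$ places are at distance $\sqrt H\le D$.

For a fixed seed, let $P_\sigma$ be the law of $\mathcal M(\sigma)$. Let $\mathsf Q_\rho$ be the law of the two outputs on uniform inputs $\sigma,\sigma'$ whose coordinate pairs are independent with $\mathbb E\sigma_j\sigma_j'=\rho$. Thus $\mathsf Q_1$ describes two runs on one input, and $\mathsf Q_0$ describes runs on independent inputs.

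Privacy enters only through the following inequality of Chapman–Robbins type, proved in the Appendix.

**Lemma 5.1.** Let $P,P'$ be the output laws on adjacent inputs. For every complex-valued $\varphi\in L^2(P+P')$,
$$|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|^2\le2\epsilon^2(\operatorname{Var}_P\varphi+\operatorname{Var}_{P'}\varphi).$$

### 5.1 A Chain of Private Outputs

Let $T=\pi/2$, and let $\rho_0=\mathbb E\tanh^2g\in(0,1)$ for a standard normal $g$. The next statement does not involve a metric.

**Proposition 5.2 (Chain of outputs).** Fix the seed and any $R>0$. There are a process $(Y_t)_{0\le t\le T}$ and an additional output $Y^*$ with the following properties.

1. The process is constant between updates, which occur at the points of a Poisson process of rate $R$. Given the update times, the pair of values before and after each update has law $\mathsf Q_1$.
2. The pair $(Y_T,Y^*)$ has law $\mathsf Q_{\rho_0}$.
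3. $\mathrm{KL}\big(\mathrm{law}(Y_0,Y^*)\,\|\,\mathsf Q_0\big)\le\pi n/(2R)$.

The idea is to attach to the input a Gaussian position $x$ and an independent velocity $\xi$. A harmonic oscillator would carry $x$ to $\xi$ in time $T$, and so forget its starting position. To keep the position consistent with the current output, we must add a force. Privacy and frequent updates make the accumulated effect of this force small.

The dynamics is of the kind used in Hamiltonian Monte Carlo (Duane et al., 1987). Step 3 below adapts the $H^{-1}$ variance method of Kipnis and Varadhan (1986), in its nonreversible form (Sethuraman et al., 2000).

*Proof.* **Step 1: the process.** Let $\nu=2^{-m}\sum_\sigma P_\sigma$ and $p_\sigma=dP_\sigma/d\nu$, with $\sum_\sigma p_\sigma\equiv2^m$. For $x\in\mathbb R^m$, define
$$\kappa_x(\sigma)=\prod_{j=1}^m\frac{e^{x_j\sigma_j}}{2\cosh x_j},\qquad f(x,y)=\sum_\sigma\kappa_x(\sigma)p_\sigma(y),\qquad F(x,y)=\nabla_x\log f(x,y).$$
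The function $f$ is positive. The force $F$ is the mean of $\sigma$ under weights proportional to $\kappa_x(\sigma)p_\sigma(y)$, minus its mean under $\kappa_x$. Its Jacobian is the difference of the two covariance matrices. Hence $F$ is bounded and Lipschitz in $x$, uniformly in $y$.

With $\gamma$ the standard Gaussian measure on $\mathbb R^m$, set
$$\mu(dx,d\xi,dy)=\gamma(dx)\,\gamma(d\xi)\,f(x,y)\,\nu(dy).$$
Start $(x_t,\xi_t,Y_t)$ from $\mu$. Between updates, hold $y$ fixed and follow
$$\dot x=\xi,\qquad\dot\xi=-x+F(x,y). \tag{3}$$
This flow has Hamiltonian $\frac12\|x\|^2+\frac12\|\xi\|^2-\log f(x,y)$. It preserves volume and the Hamiltonian, so it preserves $\mu$.

At an update, keep $x$ and $\xi$, draw $\sigma$ with probability proportional to $\kappa_x(\sigma)p_\sigma(y)$, and replace $y$ by a fresh sample from $P_\sigma$.

To analyze an update, extend $\mu$ by a latent $\sigma\sim\kappa_x$, with $y\sim P_\sigma$. The update operator is
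$$\Pi\varphi=\mathbb E\big[\,\mathbb E[\varphi\mid x,\xi,\sigma]\ \big|\ x,\xi,y\big].$$
It is a self-adjoint Markov operator on $L^2(\mu)$. Its Dirichlet form on $L^2(\mu;\mathbb C^m)$ is
$$\mathcal E(\varphi)=\langle\varphi,(I-\Pi)\varphi\rangle_\mu=\sum_j\mathbb E\operatorname{Var}(\varphi_j\mid x,\xi,\sigma).$$

Given the update times, the state therefore always has law $\mu$. At each update, the latent $\sigma$ is uniform, and the old and new outputs are independent samples from $P_\sigma$. This proves property 1.

Given the trajectory, draw $\sigma^*\sim\kappa_{x_T}$ and $Y^*\sim P_{\sigma^*}$. For Gaussian $x$, two conditionally independent samples from $\kappa_x$ have independent coordinate pairs with correlation $\rho_0$. This proves property 2.

**Step 2: privacy controls the force.** We claim that for all $\varphi\in L^2(\mu;\mathbb C^m)$,
$$|\langle\varphi,F\rangle_\mu|\le\sqrt{n\,\mathcal E(\varphi)}. \tag{4}$$
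Fix $x$, $\xi$, $j$, and all coordinates of $\sigma$ except $\sigma_j$. Let $a_\pm=(1\pm\tanh x_j)/2$ be the probabilities of $\sigma_j=\pm1$. Let $E_\pm$ and $V_\pm$ be the corresponding means and variances of $\varphi_j(x,\xi,\cdot)$ under $P_\sigma$.

Since $\partial_ja_\pm=\pm2a_+a_-$, the integral $\int\varphi_j\,\partial_jf\,d\nu$ is the $\kappa_x$-average of $2a_+a_-(E_+-E_-)$ over the other coordinates. By Lemma 5.1 and $4a_+a_-\le1$,
$$|2a_+a_-(E_+-E_-)|^2\le2\epsilon^2a_+a_-(V_++V_-)\le2\epsilon^2(a_+V_++a_-V_-).$$
Averaging gives $|\mathbb E_\mu\varphi_jF_j|^2\le2\epsilon^2\,\mathbb E\operatorname{Var}(\varphi_j\mid x,\xi,\sigma)$. Cauchy–Schwarz over $j$ proves (4).

**Step 3: the motion is close to a rotation.** The flow (3) induces a strongly continuous unitary group on $L^2(\mu;\mathbb C^m)$. Let $A$ be its skew-adjoint generator. Since $\Pi$ is bounded, the process has generator $\mathcal L=A+R(\Pi-I)$, with adjoint $\mathcal L^*=-A+R(\Pi-I)$. Both have the same domain as $A$.

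The function $z=x+i\xi$ lies in this domain, because its derivative along (3) is square integrable. It satisfies
$$Az=-iz+iF,\qquad\Pi z=z.$$
Put $\varphi_t=e^{it}e^{t\mathcal L}z$ and $G(t)=\|z\|_\mu^2-\operatorname{Re}\langle\varphi_t,z\rangle_\mu$. By stationarity,
$$\mathbb E\|e^{it}z_t-z_0\|^2=2G(t). \tag{5}$$

We compare two estimates of $G(T)$. Let $J=\int_0^T\mathcal E(\varphi_t)\,dt$. First,
$$\frac d{dt}\langle\varphi_t,z\rangle_\mu=\langle\varphi_t,(\mathcal L^*-i)z\rangle_\mu=\langle\varphi_t,-iF\rangle_\mu .$$
Since $G(0)=0$, inequality (4) and Cauchy–Schwarz give $G(T)\le\sqrt{nTJ}$.

Second, $\frac d{dt}\|\varphi_t\|_\mu^2=-2R\,\mathcal E(\varphi_t)$, so
$$2G(T)=\|z-\varphi_T\|_\mu^2+\|z\|_\mu^2-\|\varphi_T\|_\mu^2\ge2RJ.$$
Together these yield $G(T)\le nT/R$. As $e^{iT}=i$, the imaginary part of the vector in (5) is $x_T-\xi_0$. Hence
$$\mathbb E\|x_T-\xi_0\|^2\le\pi n/R. \tag{6}$$

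**Step 4: relative entropy.** Suppose that $\sigma^*$ were drawn from $\kappa_{\xi_0}$ instead of $\kappa_{x_T}$. Since $\xi_0$ is Gaussian and independent of $Y_0$, the pair $(Y_0,Y^*)$ would then have law exactly $\mathsf Q_0$.

The bound $(\log\cosh)''\le1$ gives $\mathrm{KL}(\kappa_x\|\kappa_{x'})\le\frac12\|x-x'\|^2$. Apply the chain rule conditionally on the trajectory, followed by data processing. The divergence in property 3 is at most $\frac12\mathbb E\|x_T-\xi_0\|^2$, and (6) completes the proof. ∎

### 5.2 Arbitrary Metric Spaces

**Theorem 5.3 (Main theorem).** Let $C/\epsilon\le D\le\sqrt p$ and $\delta\le\epsilon^2/4$. If an $(\epsilon,\delta)$-DP mechanism into any metric space has error $\Delta$ at range $D$, then
$$\Delta\ge cD^{1/3}\epsilon^{-2/3}.$$

*Proof.* Apply Proposition 5.2 for each seed, and average all laws over the seed. The three properties persist, the third by joint convexity of relative entropy.

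The function $\bar d=\min(d,D)$ is a metric. For inputs at distance $\sqrt H\le D$, we have $|\bar d-\sqrt H|\le\min(|d-\sqrt H|,D)$. Thus (1) holds for $\bar d$ and all $s>0$, and $\|\bar d-\sqrt H\|_{\psi_2}\le C\Delta$.

Under $\mathsf Q_\rho$, the variable $H$ is binomial with mean $(1-\rho)m/2$. For $\rho=0$, Hoeffding's inequality gives $\Pr[|\sqrt H-\sqrt{m/2}|>s]\le2e^{-s^2}$. Consequently,
$$\mathbb E_{\mathsf Q_1}\bar d^{\,2}\le C\Delta^2, \tag{7}$$
$$\mathbb E_{\mathsf Q_{\rho_0}}\bar d\le\sqrt{(1-\rho_0)m/2}+C\Delta, \tag{8}$$
$$\big\|\bar d-\sqrt{m/2}\big\|_{\psi_2(\mathsf Q_0)}\le C(\Delta+1). \tag{9}$$

Use the entropy inequality $\mathbb E_PW\le\mathrm{KL}(P\|\mathsf Q_0)+\log\mathbb E_{\mathsf Q_0}e^W$ with $W=(\bar d-\sqrt{m/2})^2/(C(\Delta+1))^2$. By (9) and property 3,
$$\mathbb E\bar d(Y_0,Y^*)\ge\sqrt{m/2}-C(\Delta+1)\big(1+\sqrt{n/R}\big).$$
Property 2 and (8) bound $\mathbb E\bar d(Y_T,Y^*)$ from above. Since $\rho_0$ is a positive absolute constant, the triangle inequality gives
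$$cD\le\mathbb E\bar d(Y_0,Y_T)+C(\Delta+1)\big(1+\sqrt{n/R}\big). \tag{10}$$

The expected number of updates is $RT$. By property 1, (7), and the triangle inequality, $\mathbb E\bar d(Y_0,Y_T)\le CR\Delta$. Taking $R=n^{1/3}$ in (10) gives
$$\Delta+1\ge cDn^{-1/3}\ge c(\epsilon D)^{1/3}/\epsilon.$$
When $\epsilon D$ exceeds a sufficiently large constant, the right side is at least $2$. The term $1$ can then be absorbed. ∎

**Remark 5.1 (Angles).** Estimates of the form (7)–(9) also hold when the target distance $\sqrt H$ is replaced by $\sqrt m\,\arccos(1-2H/m)/\pi$. The same proof then shows that angles between vectors of norm about $D$ incur sub-Gaussian error $\Omega((\epsilon D)^{-2/3})$ in every metric space. This covers the plain Hamming estimator for SignRP and SignOPORP, under any flipping rule that satisfies Definition 2.1 with the stated parameters.

### 5.3 Uniformly Smooth Normed Spaces

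The proof above bounds the displacement of $R$ steps by $R$ times the length of one step. In a smooth normed space, the steps partly cancel.

A Banach space $X$ has *martingale type* $\tau\in(1,2]$ with constant $K$ if all $X$-valued martingale differences satisfy
$$\mathbb E\Big\|\sum_j\zeta_j\Big\|_X^\tau\le K^\tau\sum_j\mathbb E\|\zeta_j\|_X^\tau.$$
This holds when the modulus of smoothness has power type $\tau$ (Pisier, 1975; see Naor et al., 2006, Theorem 4.2). In particular, it holds for $L_q$, $1<q<\infty$, with $\tau=\min(q,2)$.

**Theorem 5.4.** In the setting of Theorem 5.3, suppose the output space has martingale type $\tau$ with constant $K$. If $\epsilon D\ge C_K$, then
$$\Delta\ge c_K\,D\,(\epsilon D)^{-2/(2+\tau)},$$
where $c_K,C_K>0$ depend only on $K$.

We use the forward–backward martingale decomposition of Lyons and Zheng (1988). Naor et al. (2006) used a decomposition of this kind to establish Markov type in smooth spaces.

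*Proof.* Let $R\ge1$ and $\psi(y,y')=(y'-y)\mathbf 1\{\|y'-y\|_X\le D\}$. Let $g(x,y)$ be the mean of $\psi(y,y')$ over one update from $(x,y)$. Define
$$U_t=\sum_{\text{updates }r\le t}\psi(Y_{r-},Y_r),\qquad N_t=U_t-R\int_0^tg(x_r,Y_r)\,dr .$$
Then $N_t$ is a martingale.

Divide $[0,T]$ into $\lceil RT\rceil$ equal intervals. Each contains a Poisson number of updates with mean at most $1$. By property 1, (7), Minkowski's inequality, and Jensen's inequality for $g$, each increment of $N$ has $\tau$-th moment at most $C\Delta^\tau$. Therefore
$$(\mathbb E\|N_T\|_X^\tau)^{1/\tau}\le CKR^{1/\tau}\Delta.$$

The reversed process $(x_{T-t},-\xi_{T-t},Y_{T-t})$, made right-continuous, has the same law as the original. Indeed, negating $\xi$ preserves $\mu$ and reverses (3), the update kernel is reversible, and the Poisson process is invariant under reflection. Since $\psi$ is antisymmetric, the value of $N_T$ for the reversed process is
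$$N_T'=-U_T-R\int_0^Tg(x_r,Y_r)\,dr.$$
Thus $U_T=(N_T-N_T')/2$ obeys the same moment bound as $N_T$.

Finally, $Y_T-Y_0=U_T$ unless some update has length greater than $D$. By (7), that event has probability at most $CR(\Delta/D)^\tau$. As $\bar d\le D$, we obtain
$$\mathbb E\bar d(Y_0,Y_T)\le\big(\mathbb E\bar d(Y_0,Y_T)^\tau\big)^{1/\tau}\le C(K+1)R^{1/\tau}\Delta.$$
Insert this into (10) with $R=n^{\tau/(2+\tau)}$. The result is $\Delta+1\ge c_KDn^{-1/(2+\tau)}$, and the term $1$ is absorbed as before. ∎

For $\tau=2$, this matches Theorem 3.1. Euclidean space embeds isometrically in $L_q$, so the bound is also tight for every fixed $q\in[2,\infty)$.

## 6 Comparison: Mean Squared Error and Non-Metric Estimators

Li and Li (2023) compare estimators by their variances. For Hamming and Euclidean outputs, the same exponents hold under a second-moment requirement alone. Both results of this section are proved in the Appendix.

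**Theorem 6.1 (Mean squared error).** Let $1\le q\le2$, $C/\epsilon\le D\le\sqrt p$, and $\delta\le\epsilon^2/4$. Suppose an $(\epsilon,\delta)$-DP mechanism into $L_q$ satisfies
$$\mathbb E\big(\|\mathcal M(u)-\mathcal M(v)\|_q-\|u-v\|\big)^2\le\Delta^2\qquad\text{whenever }\|u-v\|\le D.$$
Then $\Delta\ge cD(\epsilon D)^{-2/(2+q)}$.

The estimates in the proofs of Theorems 3.1 and 4.3 also bound second moments. Theorem 6.1 is therefore tight at $q=1$ and $q=2$.

Now allow $d$ in Definition 2.2 to be any function of the two outputs. A routine multiscale version of the estimator of Kenthapadi et al. (2013) then does much better.

**Proposition 6.2.** For $\epsilon D\ge2$ and $0<\delta<1/2$, there are an $(\epsilon,\delta)$-DP mechanism and a function $d$ that satisfy (1) with
$$\Delta=C\epsilon^{-1}\log(\epsilon D)\sqrt{\log(1/\delta)}.$$

Taking $\delta=\epsilon^2/4$ shows that the polynomial dependence on $D$ in Theorem 5.3 is caused by the requirement that $d$ be a metric.

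## 7 Conclusion

Dithered sign projections attain the smallest possible order of sub-Gaussian error among all private metric embeddings of Euclidean distance. No Euclidean release can match them, whatever its dimension, noise distribution, or nonlinear preprocessing. This gives a precise sense in which the advantage of signs observed by Li and Li (2023) belongs to the output space itself.

Three limitations remain. First, for general metric spaces our proof uses the tail bound in (1), and we do not know whether a second-moment or fixed-confidence guarantee forces the same exponent. Second, we have no matching upper bound for $L_q$ with $1<q<2$. Third, the results are asymptotic, with unoptimized constants and $\epsilon\le1$, so they make no claim about retrieval accuracy at the larger privacy budgets often used in experiments.

## A Deferred Proofs

### A.1 Proof of Lemma 2.1

The variable $V=\|z_B\|^2$ is a sum of independent terms in $[0,4]$. It has mean $M=\|z\|^2/b$ and variance at most $4M$. If $|\sqrt V-\sqrt M|\ge s$, then $|V-M|\ge a$, where $a=\max(s^2,s\sqrt M)$. Bernstein's inequality bounds the probability of this event by $2\exp(-a^2/(8M+8a/3))$. Both $M$ and $a$ are at most $a^2/s^2$, which gives the claim. ∎

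### A.2 Proof of Lemma 5.1

Let $\bar P=(P+P')/2$, $r=d(P-P')/d(P+P')\in[-1,1]$, and $\theta=\tanh(\epsilon/2)$. Since $(1+\theta)/(1-\theta)=e^\epsilon$, privacy gives
$$\mathbb E_{\bar P}(r-\theta)_+=\frac{1-\theta}2\int(dP-e^\epsilon dP')_+\le\frac{(1-\theta)\delta}2.$$
The same bound holds for $-r$. From $r^2\le\theta^2+(1+\theta)(|r|-\theta)_+$ we obtain
$$\lambda:=\mathbb E_{\bar P}r^2\le\theta^2+\delta\le\epsilon^2/2.$$

Put $a=\frac12(\mathbb E_P\varphi-\mathbb E_{P'}\varphi)=\mathbb E_{\bar P}[r\varphi]$ and $V=\operatorname{Var}_P\varphi+\operatorname{Var}_{P'}\varphi$. Since $\mathbb E_{\bar P}r=0$, Cauchy–Schwarz gives
$$|a|^2\le\lambda\operatorname{Var}_{\bar P}\varphi=\lambda(V/2+|a|^2).$$
As $\lambda\le1/2$, it follows that $|a|^2\le\lambda V\le\epsilon^2V/2$. ∎

### A.3 Proof of Theorem 6.1

Use the notation of Section 5 and put $\eta=(\Delta+1)/\sqrt m$. It suffices to prove $\eta^{2+q}\ge c/(\epsilon^2m)$, after which the term $1$ is absorbed as in Theorem 5.3. We may assume that $\eta$ is below a small absolute constant.

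The kernel $K(y,y')=\exp(-\|y-y'\|_q^q/m^{q/2})$ is positive definite on $L_q$ for $q\le2$ (Schoenberg, 1938). Write $K(y,y')=\langle\Phi(y),\Phi(y')\rangle$, where $\Phi$ takes values in the unit sphere of a Hilbert space.

The function $r\mapsto e^{-r^q}$ is $2$-Lipschitz on $[0,\infty)$, and $\mathbb E(\sqrt H-\sqrt{\mathbb EH})^2\le1$ for binomial $H$. Put $\chi(\rho)=\exp(-((1-\rho)/2)^{q/2})$. Averaging also over the seed, we have
$$\mathbb E_{\mathsf Q_\rho}(K-\chi(\rho))^2\le C\eta^2\quad(0\le\rho\le\tfrac12),\qquad\mathbb E_{\mathsf Q_1}(1-K)\le\eta^q. \tag{11}$$

For a fixed seed, expand $\Psi(\sigma)=\mathbb E_{P_\sigma}\Phi=\sum_S\Psi_S\prod_{j\in S}\sigma_j$. Let $\Gamma$ be the Gram matrix of $\Psi_{\{1\}},\dots,\Psi_{\{m\}}$. We estimate three of its spectral moments.

First, $\mathbb E_{\mathsf Q_\rho}K=\sum_S\rho^{|S|}\|\Psi_S\|^2$ for each seed, and $\sum_S\|\Psi_S\|^2\le1$. Since $\chi(\rho)-\chi(0)\ge c\rho$, (11) gives
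$$c\rho-C\eta\le\rho\,\mathbb E\operatorname{tr}\Gamma+\rho^2.$$
A small constant $\rho$ yields $\mathbb E\operatorname{tr}\Gamma\ge c$.

Second, $\Gamma_{jl}=\mathbb E[\sigma_j\sigma_l'K]$ for independent inputs and a fixed seed. Bessel's inequality, applied to $K-\chi(0)$, gives $\mathbb E\operatorname{tr}\Gamma^2\le C\eta^2$.

Third, we use the directional variance argument for unbiased mechanisms, as in Nikolov and Tang (2024). By polar decomposition, enlarging the Hilbert space if necessary, there are orthonormal $e_1,\dots,e_m$ with $\sum_j\langle\Psi_{\{j\}},e_j\rangle=\operatorname{tr}\Gamma^{1/2}$. Lemma 5.1, averaged over the edges in direction $j$, gives
$$\langle\Psi_{\{j\}},e_j\rangle^2\le\epsilon^2\,\mathbb E_\sigma\operatorname{Var}_{P_\sigma}\langle\Phi,e_j\rangle.$$
These expected variances sum to at most $\mathbb E\|\Phi-\Psi(\sigma)\|^2=\mathbb E_{\mathsf Q_1}(1-K)$. By Cauchy–Schwarz and (11), $\mathbb E\operatorname{tr}\Gamma^{1/2}\le\epsilon\sqrt m\,\eta^{q/2}$.

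Hölder's inequality, over the eigenvalues and the seed, now gives
$$c\le\mathbb E\operatorname{tr}\Gamma\le(\mathbb E\operatorname{tr}\Gamma^{1/2})^{2/3}(\mathbb E\operatorname{tr}\Gamma^2)^{1/3}\le C(\epsilon^2m\,\eta^{2+q})^{1/3}.\qquad∎$$

### A.4 Proof of Proposition 6.2

Let $J=\lceil\log_2(\epsilon D)\rceil$. For $j=0,\dots,J$, draw a public Rademacher matrix $W_j$ with $4^j$ columns. Release $2^{-j}W_j^Tu$ plus independent $N(0,\lambda^2/2)$ noise in each coordinate. The total $\ell_2$-sensitivity is $\sqrt{J+1}$. The Gaussian mechanism is therefore $(\epsilon,\delta)$-DP for
$$\lambda=C\sqrt{J\log(1/\delta)}/\epsilon\ge1/\epsilon.$$

Let $r=\|u-v\|$, and let $N_j$ be the distance between the two $j$-th releases. Put
$$M_j(r)=\sqrt{r^2+4^j\lambda^2},\qquad Z(r)=\max_j2^j\,|N_j/M_j(r)-1|.$$
The difference of the $j$-th releases has independent coordinates with standard deviation $2^{-j}M_j(r)$ and comparable $\psi_2$-norm. By concentration of the norm (Vershynin, 2018, Theorem 3.1.1), each term of the maximum has $\psi_2$-norm at most $C$. Hence $\|Z(r)\|_{\psi_2}\le C\sqrt{\log(J+1)}$.

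Let the estimate $\hat r$ be the smallest minimizer of $Z$ on $[0,D]$. If $\max(r,\hat r)\le\lambda$, its error is at most $\lambda$. Otherwise choose $j\le J$ with $2^j\lambda\le\max(r,\hat r)<2^{j+1}\lambda$. Since $Z(\hat r)\le Z(r)$,
$$\frac{|r-\hat r|}{2\sqrt2}\le|M_j(r)-M_j(\hat r)|\le2^{-j}\big(M_j(r)+M_j(\hat r)\big)Z(r)\le4\sqrt2\,\lambda Z(r).$$
Thus $\|\hat r-r\|_{\psi_2}\le C\lambda\sqrt{\log(J+1)}$, which proves the claim. ∎
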